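# The price of a policy in MIDAS

Claude

*Autonomous unpublished manuscript*

**Abstract** MIDAS approximates the Bellman functions of a $T$-stage stochastic program by step functions. It assumes only that the Bellman functions are approximately nondecreasing, with parameters $\varepsilon$ and $\delta$. Its trial points are kept $\delta$ apart, and its first decision loses at most $2T\varepsilon$. We study what this assumption guarantees for a whole policy, when the noise is stagewise independent and the policy evaluates no further states off its own trajectory. Among all algorithms that see the data only at separated trial points, the best worst-case loss is exactly $2T\varepsilon$ for the first decision and exactly $T(T+1)\varepsilon$ for the policy. Both values are halved for continuous nondecreasing Bellman functions on a cube. Without separation, and over state sets consisting of $M\ge18$ cells of diameter less than $\delta$, the best worst-case loss of a policy that is greedy for MIDAS steps at $n\ge 2MT$ freely chosen points is $T\varepsilon+\Theta(MT^3\varepsilon/n)$ for $T\ge2$. Arbitrary algorithms lose at least $T\varepsilon+\Omega(MT^2\varepsilon/n)$. We also give deterministic scalar problems on which MIDAS returns an arbitrarily poor policy, or needs $2^{T-1}+1$ iterations to pass its exact stopping test.

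**Keywords** stochastic programming · approximate dynamic programming · step functions · lower bounds

## 1 Introduction

Decomposition methods for multistage stochastic programs build approximations of the Bellman functions at a sequence of trial points. The approximations then define a policy, which solves one stage problem at whatever state the system has reached. The standard method for convex problems is stochastic dual dynamic programming (SDDP) [9].

We consider problems with dynamics $x_{t+1}=f_t(x_t,u_t,\xi_t)$, $t=1,\dots,T$, and initial state $x_1=\bar x$. The states lie in compact sets $X_t\subset\mathbb R^N$. The noises $\xi_t$ are independent, and $\xi_t$ is observed before $u_t$ is chosen. The Bellman functions are $V_{T+1}=R$ and $V_t=\mathcal B_tV_{t+1}$, where

$$\mathcal B_tQ(x)=\mathbb E\Big[\max_{u\in U_t(x,\xi_t)}\{r_t(x,u,\xi_t)+Q(f_t(x,u,\xi_t))\}\Big].\tag{1}$$

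The MIDAS algorithm of Philpott, Wahid and Bonnans [10] replaces convexity by the condition

$$V_t(x)\le V_t(y)+\varepsilon\quad\text{whenever }x\le y+\delta\mathbf 1,\qquad t=2,\dots,T+1.\tag{2}$$

Its convergence rests on *snapping*: a state closer than $\delta$ to an earlier trial point is replaced by that point. The abstract of [10] announces a $2T\varepsilon$-optimal policy. The theorems there bound the loss of the first decision, and the reward along snapped trajectories, which the system need not be able to follow. This leaves the loss of the policy open.

In this paper we show that a policy costs an extra factor of order $T$, in accuracy or in work.

- If trial points are kept apart, the bound $2T\varepsilon$ for the first decision cannot be improved by any algorithm, and the best bound for a policy is $T(T+1)\varepsilon$ (Theorem 2).
- If they are not kept apart, greedy policies built from MIDAS steps can reach $2T\varepsilon$. For large $T$ they need on average $\Theta(T)$ trial points per $\delta$-cell in the worst case, whatever rule selects the points (Theorem 3).
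- No algorithm with a fixed budget of trial points guarantees $T\varepsilon$ (Theorem 4).

These are statements about assumption (2), which constrains the Bellman functions but not the data. The rewards in our examples vary sharply with the state. Remark 1 describes two settings in which the extra factor disappears.

Iteration bounds for SDDP and related methods have been obtained by Lan [6], Zhang and Sun [14], and Forcier and Leclère [2], using Lipschitz cuts. The lower bounds of [14] measure the number of points needed to cover the state space. Ours concern what is still needed once it has been covered. The closest work is that of Leclère [7], who adapts an argument of Efroni et al. [1] to bound the number of iterations with a poor policy. His Section B.7 treats MIDAS with snapping removed. The upper bound in Theorem 3 is this argument, preceded by one backward sweep. Our contribution to that theorem is the matching lower bound.

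It is known that greedy policies can lose an additional factor of the horizon [11], and Tsitsiklis and Van Roy [12] exhibit this for value iteration with aggregated states. Van Roy [13] shows that suitable weights on the states remove the factor. Those results concern particular approximation methods, whereas Theorem 2 allows any use of the observed data, any randomization and any form of policy. To our knowledge its exact values, and the lower bounds in Theorems 1, 3 and 4, are new.

Section 2 collects the basic estimates. Section 3 treats MIDAS itself on deterministic problems. Section 4 contains the bounds for stochastic problems, and Section 5 concludes. The Appendix transfers the main example to continuous Bellman functions on a square.

## 2 Step function approximations

All distances are in $\ell_\infty$. We take the decision sets and the supports of the noises to be finite, so that maxima are attained. We write $[k]=\{1,\dots,k\}$ and

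$$G_t=(T+1-t)\varepsilon .$$

The *loss* of a policy is $V_1(\bar x)$ minus its expected reward. It equals $\sum_{t=1}^T\Delta_t$, where

$$\Delta_t=\mathbb E\,[V_t(x_t)-r_t(x_t,u_t,\xi_t)-V_{t+1}(x_{t+1})]\ge0 .$$

We call $\Delta_1$ the *loss of the first decision*. A policy is *greedy* for $Q_2,\dots,Q_{T+1}$ if it always maximizes $r_t+Q_{t+1}\circ f_t$.

MIDAS starts from $Q_t\equiv\bar V$, an upper bound on all the Bellman functions. *Adding a step at $y\in X_t$* means computing the height $q=\mathcal B_tQ_{t+1}(y)$, or $q=R(y)$ if $t=T+1$, and setting

$$Q_t(x):=\min\{Q_t(x),q\}\quad\text{for all $x$ with }x_i<y_i+\delta,\ i=1,\dots,N.\tag{3}$$

A *sweep* adds steps, for $t=T+1$ down to $2$, at a set of points that comes closer than $\delta$ to every point of $X_t$. Part (i) of the next lemma is from [10], and the rest is standard.

**Lemma 1** *Assume (2), and let $1\le t\le T$.*

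*(i) After any sequence of steps, $Q_{t+1}\ge V_{t+1}-G_t$.*

*(ii) After a sweep, $Q_{t+1}\le V_{t+1}+G_t$.*

*(iii) If the values of $Q_{t+1}-V_{t+1}$ lie in an interval of length $w$, then a greedy policy has $\Delta_t\le w$.*

*Proof* (i) By induction over the steps, a step at $y\in X_t$ has height $q\ge V_t(y)-G_t$. By (2), $q\ge V_t(x)-G_{t-1}$ at every $x$ to which the step applies.

(ii) By backward induction, the steps of the sweep satisfy $q\le V_t(y)+G_t$. If $\|x-y\|<\delta$, then $Q_t(x)\le q\le V_t(x)+G_{t-1}$.

(iii) The greedy decision is at least as good for $Q_{t+1}$ as an optimal one. Replacing $Q_{t+1}$ by $V_{t+1}$ changes this comparison by at most $w$. □

## 3 Deterministic problems

An iteration of deterministic MIDAS [10, Algorithm 2] follows the greedy decisions from $\bar x$, snapping each new state where possible. It then adds steps at the visited states in reverse order. With tolerance zero, as the $2T\varepsilon$ bound requires, it stops after an iteration that lowers none of the values $Q_{t+1}(f_t(x_t,u_t))$ on its forward pass.

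**Proposition 1** *For every $\Lambda>0$ there is a scalar problem with $T=3$, satisfying (2) with $\varepsilon=0$, on which the greedy policy at termination of MIDAS has loss $\Lambda$.*

*Proof* Let $\delta=1$, $X_2=X_4=\{0,2\}$, $X_3=\{0,\frac12\}$ and $R=0$. The moves, with their rewards in parentheses, are as follows.

| Stage | Moves |
|---|---|
| 1 | $\bar x\to0\ (0)$, $\quad\bar x\to2\ (-\Lambda)$ |
| 2 | $0\to0\ (0)$, $\quad2\to\frac12\ (2\Lambda)$ |
| 3 | $0\to0\ (0)$, $\quad\frac12\to0\ (0)$, $\quad\frac12\to2\ (-\Lambda)$ |

Here $V_3=0$, $V_2(0)=0$, $V_2(2)=2\Lambda$ and $V_1(\bar x)=\Lambda$. So (2) holds with $\varepsilon=0$. Take $\bar V=2\Lambda$.

The first iteration visits $0,0,0$ and adds steps of height $0$. The second visits $2$, snaps $\frac12$ to $0$, and ends at $0$. It changes nothing, so the algorithm stops with $Q_4(2)=2\Lambda$. The greedy policy visits $2,\frac12,2$ and earns $0$. □

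The first decision in this example is optimal, in agreement with the theorems of [10]. Our next example shows that their finite termination can be exponentially slow. Like the example of Klee and Minty [5], it makes the algorithm count in binary.

**Theorem 1** *For every $T\ge2$ there is a scalar problem with nondecreasing Bellman functions and at most five states per stage on which MIDAS with tolerance zero performs $2^{T-1}+1$ iterations.*

*Proof* Let $\delta=1$, $\bar x=1$ and $X_t=\{0,1,2,3,4\}$ for $t\le T$. Let $X_{T+1}=\{0,\frac12\}$, with $R(0)=0$ and $R(\frac12)=1$. Put $c_t=2^{t-T}$, and use the following moves.

| State | Moves for $t<T$ | Move for $t=T$ |
|---|---|---|
| $1$ | to $1\ (0)$, to $3\ (-c_t)$ | to $\frac12\ (-1)$ |
| $3$ | to $0\ (0)$, to $2\ (-c_t)$ | to $\frac12\ (-1)$ |
| $0,2,4$ | to $4\ (0)$ | to $0\ (0)$ |

Then $V_t=0$ for $t\le T$, and (2) holds with $\varepsilon=1$. Take $\bar V=1$.

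The first pass visits $1,\dots,1,\frac12$. Afterwards the terminal state $0$ is always snapped to $\frac12$, so $Q_{T+1}\equiv1$ throughout. By backward induction, $Q_t(4)=1$ and every step at an even state has height $1$. Such steps change nothing. We can therefore write

$$a_t=Q_t(0)=Q_t(1),\qquad b_t=Q_t(2)=Q_t(3),\qquad 2\le t\le T.$$

A step at state $1$ or $3$ has height $m_t$, where $m_T=0$ and $m_t=\max\{a_{t+1},b_{t+1}-c_t\}$ for $t<T$.

We claim that after each iteration $a_t=m_t$, and the gap $b_t-a_t$ is either $0$ or at least $c_t$. After the first iteration $a_t=1-c_t$ and $b_t=1$, so the claim holds and all gaps are positive.

Suppose the claim holds, and let $s$ be the first stage with a positive gap. Put $\beta=b_s-c_{s-1}$. Then $a_t=b_t=\beta$ for $2\le t<s$, and $a_s\le\beta-c_{s-1}$. The next pass stays at state $1$ before stage $s$ and visits $3$ at stage $s$. It visits only even states at stages $s+1,\dots,T$.

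The backward pass therefore leaves the later stages unchanged and lowers $b_s$ to $a_s$. If $s>2$, it then lowers $a_{s-1}$ to $a_s$, and $a_t$ to $\beta-c_t$ for $2\le t<s-1$. This proves the claim. It also shows that the gap at stage $s$ closes and all earlier gaps open.

It follows that $\sum_{t:\,b_t>a_t}2^{t-2}$ starts at $2^{T-1}-1$ and falls by one in each iteration. Each of these iterations lowers $Q_s(3)$, and the first iteration lowers $Q_T(1)$, so none of them passes the stopping test. Once all gaps are closed, one more iteration changes nothing and the algorithm stops. □

## 4 Multistage stochastic problems

### 4.1 Setting

Fix $\varepsilon,\delta>0$. An *algorithm* is given $T,\varepsilon,\delta,\bar V$, the state sets, the laws of the noises and the first-stage data. A *query* at a trial point $x\in X_t$ reveals all the data of stage $t$ at $x$, that is, the feasible decisions, rewards and successors for every noise outcome. For $t=T+1$ it reveals $R(x)$. Queries may be adaptive and randomized, and computation is unrestricted.

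The algorithm returns a *policy*. Its decision at stage $t$ may depend on the answers to the queries, on random bits, on $\xi_1,\dots,\xi_t$, and on the data at $x_1,\dots,x_t$. It makes no other queries. Losses are averaged over the randomness of the algorithm. The *minimax loss* is the infimum, over a class of algorithms, of the supremum of the loss over a class of problems.

For lower bounds we draw a problem at random and bound the average loss. We use two devices.

*Clusters.* Let a finite state set be partitioned into clusters, and let $0<\rho\le\delta$. Place the states on the line $x_1+x_2=0$ in $\mathbb R^2$, so that each cluster has diameter less than $\rho$ and different clusters are more than $\delta$ apart. Then $x\le y+\delta\mathbf 1$ holds exactly when $x$ and $y$ share a cluster. So (2) says that $V_t$ varies by at most $\varepsilon$ on each cluster, and a step applies exactly to the cluster of its trial point.

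*Bonuses.* A bonus is a reward $\varepsilon$ placed at one of $b$ positions, chosen uniformly and independently of everything else. The *blind run* is the run of the algorithm and of one trajectory of its policy, with the bonuses erased from the data. It is independent of their positions. If it inspects at most $k$ states, it therefore agrees with the true run except with probability $k/b$. We always let $b\to\infty$ with all other parameters fixed, so rewards can be computed in the blind run.

### 4.2 Algorithms with separated trial points

An algorithm is *$\rho$-separated* if its distinct trial points in each stage are at least $\rho$ apart. Sampled MIDAS with steps shared within each stage [10, Section 4.3] is $\delta$-separated, however long it runs.

**Theorem 2** *Let $T\ge1$ and $0<\rho\le\delta$, and consider all $\rho$-separated algorithms.*

*(i) Over problems satisfying (2), the minimax loss is $2T\varepsilon$ for the first decision and $T(T+1)\varepsilon$ for the policy.*

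*(ii) Over problems satisfying (2) in which $V_2,\dots,V_{T+1}$ are continuous and nondecreasing on a cube $[0,L]^N$, with $L$ arbitrary, these values are $T\varepsilon$ and $T(T+1)\varepsilon/2$.*

*The lower bounds hold with $N=2$.*

*Proof* *Upper bounds.* For (i), sweep over a maximal $\delta$-separated subset of each $X_t$. Lemma 1 gives $\Delta_t\le2G_t$, and $\sum_{t=1}^T2G_t=T(T+1)\varepsilon$.

For (ii), let $x^+$ be $x$ rounded up to the grid $\{L,L-\delta,\dots\}^N$. Set $Q_{T+1}(x)=R(x^+)$ and $Q_t(x)=\mathcal B_tQ_{t+1}(x^+)$. By induction $0\le Q_{t+1}-V_{t+1}\le G_t$, so $\Delta_t\le G_t$.

We prove the lower bound in (i) here, and the one in (ii) in the Appendix.

*The problem.* Take integers $\ell\ge2$, $m$, $a$, $b$, with $\ell$ dividing $a$. Each noise is uniform on $[a]$. For $t\ge2$ the states are the triples $(i,\omega,j)\in[m]\times[a]\times[b]$. We call $i$ the *lane*, and the states of one lane form a cluster. A decision is a pair $(i',j')$, and it leads to $(i',\xi_t,j')$.

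Choose uniformly and independently a good lane $g$, bonus positions $j_t\in[b]$, and subsets $A_{t,i}\subset[a]$ of size $a/\ell$. Give each state the label

$$h_t(i,\omega,j)=\begin{cases}1&\text{if }i=g,\ j=j_t,\\-1&\text{if }i\ne g,\ \omega\notin A_{t,i},\\0&\text{otherwise.}\end{cases}$$

Put $B_t=-(1-1/\ell)G_t$ and $C=2T\varepsilon$. The first-stage rewards are zero, and $R=\varepsilon h_{T+1}$. For $2\le t\le T$, the reward for choosing lane $i'$ at a state $x$ in lane $i$ is

$$\begin{cases}\varepsilon h_t(x)-C\,1_{\{i'\ne i\}}&\text{if }h_t(x)\ge0,\\-\varepsilon-(G_t-B_t)&\text{if }h_t(x)=-1.\end{cases}\tag{4}$$

Thus a state with label $-1$ charges for a fresh choice of lane. A query reveals nothing beyond the label of its state.

*The Bellman functions.* We claim that

$$V_t(x)=\varepsilon h_t(x)+\begin{cases}G_t&\text{in lane }g,\\B_t&\text{in the other lanes.}\end{cases}\tag{5}$$

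This holds at $T+1$. Suppose it holds at $t+1$, and let $W_{t,i}(\xi)=\max_jV_{t+1}(i,\xi,j)$. Then $W_{t,g}\equiv G_t$. For $i\ne g$ we have $-G_t\le W_{t,i}\le0$ and $\mathbb EW_{t,i}=B_t$. Since $C\ge2G_t$, it is optimal to keep the lane when the label is nonnegative. When the label is $-1$ it is optimal to choose $g$, which gives $-\varepsilon+B_t$. This proves (5).

In each cluster the labels lie in $\{0,1\}$ or in $\{-1,0\}$. Hence (2) holds. Also $V_1(\bar x)=T\varepsilon$.

*The run.* Let $\mathcal S$ be the event that, in the blind run, all of $x_2,\dots,x_{T+1}$ have label $-1$. It can fail in two ways.

First, the policy may choose lane $g$. Let $\mathbb P_i$ be the law of the blind run given $g=i$. Let $\mathbb P_0$ be its law when no lane is good and the rewards are still given by (4). Before the policy first chooses lane $i$, at most one state of that lane has been seen in each stage, by separation. Under $\mathbb P_i$ all these labels are $0$. Under $\mathbb P_0$ each is $0$ with probability $1/\ell$, given the past. All other observations have the same conditional laws. Hence

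$$\mathbb P_i(\text{lane $i$ is chosen})\le\ell^T\,\mathbb P_0(\text{lane $i$ is chosen}).$$

A trajectory chooses at most $T$ lanes. Averaging over $i$ shows that lane $g$ is chosen with probability at most $T\ell^T/m$.

Second, at some stage $t$ the policy may reach a state with label $0$ in a lane $i\ne g$. With probability at least $1-m/a$, the noise $\xi_{t-1}$ differs from the $\omega$-coordinates of all trial points of stage $t$. In that case the past determines the membership in $A_{t,i}$ of at most one element, which is not $\xi_{t-1}$. So $\xi_{t-1}\in A_{t,i}$ has conditional probability at most $(a/\ell)/(a-1)\le2/\ell$. Altogether,

$$\mathbb P(\mathcal S)\ge1-T\Big(\frac{\ell^T}{m}+\frac ma+\frac2\ell\Big).$$

*The loss.* The total reward and $V_2(x_2)$ never exceed $T\varepsilon$. On $\mathcal S$ they fall short of it by

$$2T\varepsilon+\Big(2-\frac1\ell\Big)\sum_{t=2}^TG_t\qquad\text{and}\qquad2T\varepsilon-\frac{G_2}{\ell},$$

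respectively. Take $m=\ell^{T+1}$ and $a=\ell m$, and let $\ell\to\infty$. Then $\mathbb P(\mathcal S)\to1$, and the two shortfalls tend to $T(T+1)\varepsilon$ and $2T\varepsilon$. □

The proof uses exponentially many clusters to obtain the exact constants. The order $T^2\varepsilon$ needs only a linear number.

**Proposition 2** *Let $T\ge3$. For every $\rho$-separated algorithm there is a problem satisfying (2), with at most $8T$ clusters per stage and two scenarios, on which its policy loses at least $(T-1)(T-2)\varepsilon/6$.*

*Proof* The only noise is $\xi_1$, uniform on $\{1,2\}$. The first stage has reward $0$ and leads to $x_2=\xi_1$. The two states of $X_2$ form one cluster. For $t\ge3$ the states are $(w,i,j)\in[2]\times[4T]\times[2b]$, with one cluster for each lane $(w,i)$.

For each $w$, choose uniformly and independently a good lane $g_w$, an address $k_w\in[b]$, and one bonus position $j>b$ in the good lane at each stage. The moves are as follows.

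- State $w\in X_2$ offers the successors $(w,i,k_w)$, $i\in[4T]$, with reward $0$.
- For $3\le t\le T$, each state $(w,i,k_w)$ with $i\ne g_w$ offers the same successors, with reward $-G_{t+1}$.
- Every other state is *ordinary*: it offers all states of its own lane, and pays only its bonus, if it has one.

The terminal reward is the bonus. By backward induction, $V_t=0$ outside the good lanes, and $V_t$ is $G_t$ plus the bonus inside them. Both states of $X_2$ have value $G_3$. So (2) holds.

The algorithm queries at most one state of $X_2$. With probability at least $1/2$, the state $w=\xi_1$ is therefore not queried. Unless that state is queried, the answers are independent of $(g_w,k_w)$ until a query hits the address $k_w$ in one of the lanes $(w,i)$. This has probability at most $4T^2/b$.

Otherwise the policy starts with no information on $g_w$, and learns only that the lanes it has tried are not good. It tries fewer than $T$ lanes, so it misses $g_w$ with probability at least $3/4$. It then falls short of the optimum by $\sum_{t=3}^{T+1}G_t=(T-1)(T-2)\varepsilon/2$. The shortfall is never negative, and $3/16>1/6$, so the result follows for large $b$. □

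*Remark 1* (i) The noise is essential. In a deterministic problem we can work forwards with trimming, in the manner of Ibarra and Kim [4]. Scan the successors of the retained states in order of decreasing accumulated reward, and discard any that is closer than $\delta$ to one already retained. By (2) this loses at most $\varepsilon$ per stage.

(ii) Monotone data also remove the extra factor. Suppose that the state sets are cubes, that $R$ is nondecreasing, and that each $\mathcal B_t$ maps nondecreasing functions to nondecreasing functions. Round *down* to a $\delta$-grid in the proof of Theorem 2(ii). By induction $Q_t$ is nondecreasing, $Q_t\ge V_t-G_{t-1}$, $Q_{T+1}\le R$ and $Q_t\le\mathcal B_tQ_{t+1}$. So a greedy policy earns at least $\mathcal B_1Q_2(\bar x)\ge V_1(\bar x)-T\varepsilon$.

### 4.3 Algorithms with a budget of trial points

We now drop separation and allow $n$ queries in total. Let $\mathcal P_M$ be the class of $T$-stage problems satisfying (2) in which each $X_t$, $t\ge2$, can be partitioned into at most $M$ *cells* of diameter less than $\delta$.

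A *step scheme* is an algorithm that starts from $Q_t\equiv\bar V$, changes these functions only by adding steps at queried points, and returns a greedy policy. It may select the points in any way. It may add steps in any order, omit them, or repeat them at no cost. The following scheme is an example.

---

**Algorithm 1** MIDAS without snapping

1. Sweep, using one point in each cell.
2. Draw $k$ uniformly from $\{0,\dots,K-1\}$.
3. Repeat $k$ times: sample the noises, follow the greedy policy from $\bar x$, and add a step at each of $x_2,\dots,x_{T+1}$ on arrival.
4. Return the greedy policy.

---

The lower bounds use the following search problem. There are $H$ tables, each with $m$ rows and $a$ columns. In each table one row, chosen uniformly, is *safe*. Every entry of the other rows is *bad* with probability $p$. All these choices are independent. A procedure first inspects at most $n$ entries. Then, for each table in turn, it is told a uniformly random column, chooses a row, and lands on that entry. The proof below is a change of measure of the kind used for bandit problems [8].

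**Lemma 2** *Let $m\ge16$, $n\ge mH$ and $p=mH/(128n)$. The number $Y$ of bad entries on which the procedure lands satisfies $\mathbb EY\ge pH(1/2-n/a)$.*

*Proof* Put $n^*=4n/H$. At most $H/4$ tables receive more than $n^*$ inspections.

Fix a table, and halt the procedure if it exceeds $n^*$ inspections there. Say that a row of this table is *singled out* once it is chosen, or once more than $1/(2p)$ inspections have been requested in it. At most $2pn^*+1=m/16+1$ rows are singled out.

Let $\mathbb P_i$ be the law of the run when row $i$ is safe, and $\mathbb P_0$ its law when this table has no safe row. Before row $i$ is singled out, some number $k\le1/(2p)$ of its entries has been seen, and $(1-p)^k\ge1/2$. Hence

$$\mathbb P_i(i\text{ is singled out})\le2\,\mathbb P_0(i\text{ is singled out}).$$

So the safe row is singled out with probability at most $2(m/16+1)/m\le1/4$.

It follows that the expected number of tables in which the safe row is chosen is at most $H/2$. In each table, the announced column contains an inspected entry with probability at most $n/a$. If it does not, and the chosen row is not safe, then the entry is bad with conditional probability $p$. □

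**Theorem 3** *Let $T\ge2$, $M\ge18$ and $n\ge2MT$. Over $\mathcal P_M$, the minimax policy loss of step schemes with at most $n$ queries lies between*

$$T\varepsilon+2^{-14}\,\frac{MT^3\varepsilon}{n}\qquad\text{and}\qquad T\varepsilon+3\,\frac{MT^3\varepsilon}{n}.$$

*Proof* *Upper bound.* We follow [1, 7]. Run Algorithm 1 with $K=\lfloor n/T\rfloor-M+1\ge n/(2T)$. It makes at most $n$ queries.

Consider one pass. Let $Q$ denote the functions at its start, $J$ the expected reward of their greedy policy, and $q_t$ the heights of the new steps. A step added on arrival does not affect the later decisions of the pass. With $q_1=\mathcal B_1Q_2(\bar x)$, we therefore have $\mathbb Eq_t=\mathbb E[r_t+Q_{t+1}(x_{t+1})]$ for $t\le T$. Sum these equations, and use $q_{T+1}=R(x_{T+1})$ and $q_1\ge V_1(\bar x)-T\varepsilon$. This gives

$$V_1(\bar x)-J\le T\varepsilon+\mathbb E\sum_{t=2}^{T+1}\big(Q_t(x_t)-q_t\big).\tag{6}$$

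Let $\Phi$ be the sum, over all stages and cells, of the supremum of $Q_t$ on the cell. The step at $x_t$ applies to its whole cell. So the pass lowers $\Phi$ by at least the sum in (6).

By Lemma 1, after the sweep $\Phi$ can fall by at most $2M\sum_{t=1}^TG_t=MT(T+1)\varepsilon$. Averaging (6) over $K$ passes bounds the loss by $T\varepsilon+MT(T+1)\varepsilon/K$. This is at most the stated value.

*The problem.* Let $m=M-2$ and $H=\lfloor T/2\rfloor$, and take $p$ from Lemma 2. Let $0<\gamma<\varepsilon$ and $Z=aT^2\varepsilon+\gamma$. Each noise is uniform on $[a]$. Every stage $t\ge2$ has the following $M$ clusters.

- The *prize* is a single state. It leads to the next prize with reward $0$, and has terminal reward $Z$.
- The *ramp* has $b$ states, one of which pays a bonus. Each offers all states of the next ramp. There are no other rewards on it.
- Each *row* $i\in[m]$ has the states $(i,\omega)$, $\omega\in[a]$. Choosing row $i'$ leads to $(i',\xi_t)$ with reward $0$. The terminal reward is $0$.

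At stages $2,\dots,H+1$ we regard the rows as the tables of Lemma 2, and modify the bad entries. At a bad entry, choosing any row has reward $-G_t/2$. In addition, every state of the next ramp is offered with reward $-G_t$.

At stage 1, if $\xi_1\ne1$, one may choose any row with reward $0$ or any ramp state with reward $-\gamma$. If $\xi_1=1$, one may choose any ramp state with reward $0$ or the prize with reward $-\gamma$.

On the ramp, $V_t$ is $G_t$ plus the bonus, so the best state of the next ramp has value $G_t$. Hence $V_t=0$ on all rows, including the bad entries, and (2) holds. Given $\xi_1$, the optimal value is $T\varepsilon-\gamma$ if $\xi_1\ne1$, and $Z-\gamma$ if $\xi_1=1$.

*The run.* In the blind run all rewards other than $Z$ are nonpositive. So the policy never exceeds the optimal value given $\xi_1$, and falls short of it by at least $T\varepsilon-\gamma$ when $\xi_1\ne1$.

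On the ramp, $Q_t$ is either $\bar V$ or $0$. For $t\le T$ it can become $0$ only after $Q_{t+1}$ has. At the end of the queries there are thus two cases.

(a) $Q_2=\bar V$ on the ramp. When $\xi_1=1$, the greedy policy prefers the ramp to the prize, whose estimate is at most $\bar V-\gamma$. This adds $(Z-\gamma)/a=T^2\varepsilon$ to the expected loss.

(b) $Q_t=0$ on the ramp for every $t$. Each stage has a row without bad entries, and the steps in such a row have height $0$ or the largest value of $Q_{t+1}$ on a row. By induction, $Q_t\ge0$ on these rows at all times. When $\xi_1\ne1$, the greedy policy therefore never enters the ramp. Each bad entry on which it lands costs a further $G_t/2\ge T\varepsilon/4$.

Apply Lemma 2 to the following procedure. It makes the queries of the blind run. It then chooses rows as the policy does if (b) holds and $\xi_1\ne1$, and chooses row $1$ otherwise. Since $Y\le T$, the additional loss in case (a) exceeds $YT\varepsilon/4$. The two cases together give a loss of at least

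$$\Big(1-\frac1a\Big)(T\varepsilon-\gamma)+\frac{T\varepsilon}{4}\Big(\mathbb EY-\frac Ta\Big).$$

As $a\to\infty$ and $\gamma\to0$, this gives the bound $T\varepsilon+mH^2T\varepsilon/(1024n)$. The result follows from $m\ge8M/9$ and $H\ge T/3$. □

By Lemma 1, a first decision with loss $2T\varepsilon$ takes $MT$ queries. By Theorem 3, for large $T$, a step scheme needs $\Theta(MT^2)$ queries to give the same guarantee for its policy. Lemma 2 also yields a bound that holds for every algorithm.

**Theorem 4** *Let $T\ge1$, $M\ge16$ and $n\ge MT$. Over $\mathcal P_M$, the minimax policy loss of all algorithms with at most $n$ queries is at least*

$$T\varepsilon+\frac{MT^2\varepsilon}{256\,n}.$$

*Proof* Use the states, clusters, noises and transitions of Theorem 2, with $m=M$. At each of the $H=T$ stages $2,\dots,T+1$, regard the pairs $(i,\omega)$ as a table of Lemma 2.

The first-stage rewards are zero. At later stages, including the terminal one, the reward depends only on the state $(i,\omega,j)$. It is $\varepsilon$ if row $i$ is safe and $j=j_t$, it is $-\varepsilon$ if $(i,\omega)$ is bad, and it is $0$ otherwise.

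Then $V_t$ is $G_t$ plus the current reward. So (2) holds and $V_1(\bar x)=T\varepsilon$. The blind run earns $-\varepsilon Y$. Apply Lemma 2 and let $a\to\infty$. □

## 5 Conclusion

Under condition (2), the first-decision bound of MIDAS is the best that any algorithm with separated trial points can offer. It does not extend to the policy, for which the exact value is $T(T+1)\varepsilon$. Removing the separation brings the loss of a step scheme towards $T\varepsilon$, at the rate given in Theorem 3, and no rule for choosing trial points improves the order of that rate.

Two questions remain open. For algorithms that are not step schemes, our bounds on the excess over $T\varepsilon$ differ by a factor of order $T$. Also, the lower bounds in Theorems 3 and 4 use state sets on which a step affects only nearby points. On a cube a step affects every lower state, and the dependence on the number of cells may be better.

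## Appendix: Continuous Bellman functions on a square

We prove the lower bound in Theorem 2(ii). Fix $0<e<\varepsilon/2$ and put $\lambda=(\varepsilon-2e)/\delta$. Take the problem of Theorem 2(i) with $e$ in place of $\varepsilon$. We extend it to $[0,L]^2$ without changing its trajectories.

Choose centres $c_1,\dots,c_m$ on the line $x_1+x_2=L$, at mutual distances at least $2\rho+C/\lambda$. Place the states of lane $i$ at distinct points of this line within $\rho/8$ of $c_i$. For large $L$ they all lie in the square. Define

$$\phi_i(x)=\min\Big\{C,\ \lambda\big(\max_{k=1,2}(c_{ik}-x_k)-\rho\big)_+\Big\}.$$

This function is continuous and nonincreasing. It equals $0$ at the states of lane $i$ and $C$ at those of the other lanes. Moreover $\phi_i(y)\le\phi_i(x)+\lambda\delta$ whenever $x\le y+\delta\mathbf 1$.

Next we extend the labels. Parametrize the line by $s=x_1-x_2$. Let $\beta_t(s)$ be a sum of tent functions with disjoint supports, one centred at each state, with height equal to its label. The tents have a common half-width $\sigma\le\rho/16$. Put

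$$h_t(x)=\max\Big\{-1,\ \min\Big\{1,\ \beta_t(x_1-x_2)+\frac{x_1+x_2-L}{\sigma}\Big\}\Big\}.$$

Since $\beta_t$ has Lipschitz constant $1/\sigma$, the function $h_t$ is continuous and nondecreasing. It agrees with the labels at the original states.

Keep the decisions and transitions, so that every successor is an original state. Keep the rewards at the original states. At every other $x$, let the reward for choosing lane $i$ be $eh_t(x)-\phi_i(x)$. Let $R=eh_{T+1}$. For $2\le t\le T$ we then have

$$V_t(x)=eh_t(x)+\mathbb E\max_i\{W_{t,i}(\xi_t)-\phi_i(x)\}.\tag{7}$$

At the new states this is the Bellman equation. At an original state of lane $i$, the expectation equals $\mathbb EW_{t,i}$, so (7) agrees with (5). Hence every $V_t$ is continuous and nondecreasing, and satisfies (2) with $2e+\lambda\delta=\varepsilon$.

The data at $x$ depend on the random choices only if $|x_1+x_2-L|<2\sigma$ and $x_1-x_2$ lies in the support of a tent. In that case they depend only on the label of the corresponding state, and $x$ is within $\rho/4$ of the centre of its lane. A $\rho$-separated algorithm therefore reads at most one label in each lane and stage.

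This is all that the proof of Theorem 2(i) requires. It gives the lower bounds $2Te$ and $T(T+1)e$, and we let $e\to\varepsilon/2$. □
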